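\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Linear dimensionality reduction for the block $\ell_1/\ell_2$ norm\\ with an arbitrary target norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krahmer and Ward showed that any $K$ vectors in the block norm $\|\cdot\|_{1,2,s}$ can be mapped linearly, with constant distortion, into $\ell_1$ of dimension about $s\log K$. We ask how far the dimension can be lowered if the target may be any normed space, chosen with knowledge of the vectors. For $s\ge16$, $K\ge 2s$ and fixed distortion $D>1$, we prove that the answer lies between
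\[
s+\frac{\log s}{\log\log s}\,\log K\qquad\text{and}\qquad s+\log^2 s\,\log K,
\]
up to factors depending on $D$. Thus the factor $s$ in front of $\log K$ can be made polylogarithmic, but no linear map into any normed space removes it. The lower bound already holds for $s$-sparse vectors with entries $0,\pm1$, for which it is sharp up to the factor $\log\log s$. It follows from a small ball estimate for averages of independent random vectors in an arbitrary norm.
\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss lemma \cite{JL}, a linear map into $\mathcal O(\log K)$ dimensions can nearly preserve the Euclidean lengths of any $K$ vectors. For $\ell_1$ lengths, a number of dimensions proportional to $K$ may be needed \cite{CS,LMN}. Sparsity helps: there is a matrix with $\mathcal O(s\log(en/s))$ rows that nearly preserves the $\ell_1$ norm of every $s$-sparse vector in $\R^n$ \cite{BGIKS}.

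Krahmer and Ward \cite{KW} connected these three facts through one family of norms. Sort the coordinates of $x\in\R^n$ by decreasing magnitude, cut the list into consecutive blocks $S_1,S_2,\dots$ of $s$ indices (the last may be shorter), and put
\[
\|x\|_{1,2,s}=\Big(\sum_{\ell}\|x_{S_\ell}\|_1^2\Big)^{1/2}.
\]
This is the Euclidean norm when $s=1$, and it agrees with the $\ell_1$ norm on $s$-sparse vectors. With a union bound, their main theorem reads as follows.

\begin{prop}[From \cite{KW}]\label{prop:KW}
Let $X\subset\R^n$ have $K\ge2$ elements, let $0<\eps<1/2$, and let $m\ge C\eps^{-2}(s\log K+\log n)$ be a multiple of $s$. There is a matrix $\Phi\in\R^{m\times n}$ such that
\[
(0.63-\eps)\|x\|_{1,2,s}\le\|\Phi x\|_1\le(1.63+\eps)\|x\|_{1,2,s}\qquad\text{for all }x\in X.
\]
\end{prop}

Two obstructions to a smaller dimension are known. A volume comparison forces $m\ge c\log K$, and the Walsh--Hadamard example of \cite{CS,LMN} forces $m\ge cs$ once $K\ge2s$. Both apply to every target norm, a setting singled out by Johnson and Naor \cite[Section 4, Remark 7]{JN}. They leave a gap between the sum $s+\log K$ and the product $s\log K$. The classical cases all favor the sum: it is the right order for $s=1$, for $s=n$, and for the set of all $s$-sparse sign vectors, where $\log K$ has order $s\log(en/s)$.

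More recent work treats arbitrary target norms for Euclidean data \cite{CI}, and average-case lower bounds and nonlinear maps for sparse vectors \cite{SWZ}. We know of no published result that narrows the gap above.

\subsection{Contribution of this work}

We show that neither the sum nor the product is correct. A \emph{$D$-embedding of $X\subset\R^n$ in dimension $m$} is a linear map $\Phi:\R^n\to\R^m$ together with a norm $N$ on $\R^m$ such that
\begin{equation}\label{eq:embed}
D^{-1}\|x\|_{1,2,s}\le N(\Phi x)\le\|x\|_{1,2,s}\qquad\text{for all }x\in X.
\end{equation}
Both $\Phi$ and $N$ may depend on $X$. Let $m(s,K,D)$ be the least dimension in which every set of at most $K$ vectors, in any $\R^n$, has a $D$-embedding. Let $m_\pm(s,K,D)$ be the same quantity for sets of $s$-sparse vectors in $\{0,\pm1\}^n$. Our main result is a lower bound.

\begin{theorem}\label{thm:lower}
For all $s\ge16$, $K\ge2s$ and $D\ge1$,
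\[
m(s,K,D)\ \ge\ m_\pm(s,K,D)\ \ge\ c\Big(\frac{s}{D^2}+\frac{\log s}{D\log\log s}\,\log K\Big).
\]
\end{theorem}

The second result shows that the true factor in front of $\log K$ is indeed polylogarithmic.

\begin{theorem}\label{thm:upper}
Let $n\ge s\ge1$, $K\ge2s$, $D>1$, and
\[
m\ \ge\ C\Big(\frac{D}{D-1}\Big)^3(s+\log K)+C\,\frac{\log^2(2s)}{(D-1)^2}\,\log K.
\]
There is a random matrix $\Phi\in\R^{m\times n}$ with the following property. For every $X\subset\R^n$ with $|X|\le K$, with probability at least $1-1/K$ there is a norm $N$ on $\R^m$ for which \eqref{eq:embed} holds.
\end{theorem}

\noindent We draw three conclusions, for $s\ge16$ and $K\ge2s$.
\begin{enumerate}
\item At constant distortion, the dimension in Proposition \ref{prop:KW} cannot be improved to $\mathcal O(s+\log K)$, whether the target is $\ell_1$ or any other normed space. If the target is free, it can be improved to $\mathcal O(s+\log^2s\log K)$ at every fixed distortion $1+\eps$. The matrices of \cite{KW} have distortion bounded away from $1$, as is shown there.
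\item For sparse sign vectors and fixed $D>1$, Theorem \ref{thm:lower} is sharp up to the factor $\log\log s$. Proposition \ref{prop:sign} gives $m_\pm(s,K,D)=\mathcal O_D(s+\log s\log K)$.
\item The additive bound $m=\mathcal O(s+\log K)$ holds for all $K$ at distortion $\log s$, and it requires distortion $\Omega(\log s/\log\log s)$.
\end{enumerate}

\begin{remark}
Cauchy measurements and a median estimate the $\ell_1$ norms of $K$ vectors, up to a constant factor, from $\mathcal O(\log K)$ linear measurements \cite{Indyk}. So Theorem \ref{thm:lower} measures the cost of asking that the estimator be a norm. This cost persists when $\log K$ is arbitrarily large compared with $s$.
\end{remark}

\begin{remark}
In Theorem \ref{thm:upper} the distribution of $\Phi$ does not depend on $X$, but in general the norm does. If $X$ consists of $s$-sparse vectors, the proof gives $N(u)=\min\{\|z\|_1:\Phi z=u\}$ on the range of $\Phi$, which does not depend on $X$. Versions of both theorems for pairwise distances follow by passing to $X\cup\{0\}$ and to $X-X$, respectively.
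\end{remark}

\subsection{Outline of the proofs}

For Theorem \ref{thm:lower} we take a random set of sign vectors with many different support sizes. Suppose it has an embedding, and let $Z_k$ be the average of $k$ random columns of $\Phi$. Then, for every $k\le s/2$, the vector $Z_k$ must be unlikely to fall in any given small ball. In subsection \ref{sec:analytic} we show that this cannot happen for too many $k$ at once. We construct a random functional $\xi$ of dual norm at most one and, for a random column $v$, study
\[
\Psi(\beta)=\E_\xi\,\frac1\beta\log\E_v e^{\beta\ip{\xi}{v}}\ \in[-1,1].
\]
If $Z_k$ is spread out, then $\Psi$ increases by at least $c\log K/(Dm)$ over a window around $\beta=m/k$. There is room for about $\log s/\log\log s$ disjoint windows, and the increments add up to at most $2$. Combining a Sudakov-type bound with concentration so that different scales add is the idea of Talagrand's proof of the majorizing measure theorem \cite{Tal}. We use a functional adapted to the norm in place of a Gaussian one.

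For Theorem \ref{thm:upper} we hash the coordinates into buckets with random signs, as in \cite{CCF}, along a chain of $\mathcal O(\log(2s))$ finer and finer partitions. We then compress all the bucket sums with one Gaussian matrix. Sketching sums over nested partitions is a familiar device \cite{CM}. Here the partitions are random and their sizes grow doubly exponentially. Subsection \ref{sec:comb} shows that the $s$ largest entries of a vector can be separated with only a few cells from the fine levels. This keeps the hashed vector at a definite Euclidean distance from a shrunken copy of the convex hull of the hashed data, and Gordon's theorem finishes the proof.

\subsection{Notation}

The letters $c,C$ stand for positive absolute constants that may differ between occurrences, and $\log$ is the natural logarithm. We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, and $B_2$ for the Euclidean unit ball. A subscript on $\E$ names the variable being averaged.

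From now on $\|\cdot\|$ means $\|\cdot\|_{1,2,s}$, on vectors of any length. This norm is unchanged by permuting coordinates, changing signs and appending zeros, and it is monotone in the magnitudes of the entries. We have
\begin{equation}\label{eq:norm}
\|y\|\le\min\{\|y\|_1,\sqrt s\,\|y\|_2\},\qquad \|y_{S_1}\|_1\le\|y\|,\qquad \|y-y_{S_1}\|_2\le\|y\|/\sqrt s .
\end{equation}
The last inequality holds because each entry in $S_{\ell+1}$ has magnitude at most $\|y_{S_\ell}\|_1/s$.

\section{Proof ingredients}

This section collects the tools, and Section \ref{sec:proofs} assembles them. The lower bound uses only Lemma \ref{lem:standard}(b) and subsection \ref{sec:analytic}.

\subsection{Concentration lemmas}

We need three standard facts. The first is Chernoff's bound. For the second see \cite[Chapter 5]{Ledoux}. The third is Gordon's theorem \cite{Gordon}.

\begin{lemma}\label{lem:standard}
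\begin{enumerate}
\item[(a)] If each of $k$ successive events has conditional probability at most $q$ given the past, then for $t>0$ the probability that at least $t$ of them occur is at most $(ekq/t)^t$.
\item[(b)] Let $U$ have density proportional to $e^{-V}$ on $\R^m$, where $V(u)-\kappa\|u\|_2^2/2$ is convex for some $\kappa>0$. If $f$ is $\ell$-Lipschitz for the Euclidean norm, then $\E e^{\lambda(f(U)-\E f(U))}\le e^{\lambda^2\ell^2/(2\kappa)}$ for all real $\lambda$.
\item[(c)] Let $\Sigma$ be a closed subset of the unit sphere of $\R^d$, and let $w=\E\max_{u\in\Sigma}\ip gu$ for a standard Gaussian vector $g$. If $p\ge1$ and $m\ge C(w^2+p)$, then the kernel of an $m\times d$ standard Gaussian matrix misses $\Sigma$ with probability at least $1-e^{-p}$.
\end{enumerate}
\end{lemma}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For a partition $\cP$ of $[n]$, define
\[
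H_\cP y=\Big(\sum_{i\in E}\sigma_iy_i\Big)_{E\in\cP}.
\]
We say that $\cP$ \emph{separates} a set if no cell contains two of its elements. Given $0<\eps\le1/2$ and $p\ge1$, put
\begin{equation}\label{eq:A}
A=\Big\lceil\frac{s+p}{\eps s}\Big\rceil,\qquad \tau_0=20A .
\end{equation}
The next lemma says that hashing into $s2^{\tau_0}$ buckets preserves the block norm, except for cancellations within the first block. It is proved in the appendix.

\begin{lemma}\label{lem:hash}
Place the elements of $[n]$ independently and uniformly in $s2^{\tau_0}$ buckets. Let $\cP$ be any random partition refining the partition into buckets, and let the signs be independent of both. Fix $y\in\R^n$ with $\|y\|=1$ and first block $S_1$. With probability at least $1-Ce^{-p}$ we have $\|H_\cP y\|\le1+C\eps$ and, if $\cP$ separates $S_1$, also $\|H_\cP y\|\ge1-C\eps$.
\end{lemma}

\subsection{Analytic ingredients}\label{sec:analytic}

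The following small ball estimate is the core of the lower bound. We have not tried to optimize its numerical constants.

\begin{theorem}\label{thm:ball}
There is an absolute constant $J_0$ such that the following holds for all integers $J\ge J_0$ and $m\ge J^{31}$ and all $\eta\in[J^{-2},1]$. Let $N$ be a norm on $\R^m$ with unit ball $B$. Let $v_1,v_2,\dots$ be independent copies of a random vector $v$ taking finitely many values in $B$, and put $Z_k=(v_1+\dots+v_k)/k$. Then there are $k\le J^{33J}$ and $z\in\R^m$ with
\[
\P\big(N(Z_k-z)\le\eta\big)>\exp\Big(-\frac{120\,m}{\eta J}\Big).
\]
\end{theorem}

Volume considerations give only the bound $(\eta/3)^m$. The point is that the coefficient of $m$ in the exponent tends to $0$ as $J\to\infty$, while $k$ stays bounded independently of $m$.

We use Pisier's regular version of Milman's ellipsoid.

\begin{lemma}[From \cite{Pisier}]\label{lem:pisier}
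There is an absolute constant $C_0$ such that every origin-symmetric convex body $B\subset\R^m$ has a centered ellipsoid $\mathcal E$ with the following property. For all $t\ge1$, the body $B$ is covered by at most $e^{C_0m/t}$ translates of $t\mathcal E$, and $\mathcal E$ is covered by at most $e^{C_0m/t}$ translates of $tB$.
\end{lemma}

For the rest of this subsection we keep the hypotheses of Theorem \ref{thm:ball}, choose coordinates in which $\mathcal E=B_2$, and put
\[
h=\frac{120\,m}{\eta J},\qquad \lambda=\frac m{J^{30}} .
\]
Thus $120m/J\le h\le120Jm$ and $\lambda\ge J$.

We first construct the random functional. It is essentially distributed according to the moment measure \cite{CK} of a smoothed version of $N$. The estimate of the mean in the proof below is a functional form of the volumetric proof of the weak Sudakov inequality; compare \cite[Lemma 3.3]{MMP}.

\begin{lemma}\label{lem:xi}
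There is a random vector $\xi\in\R^m$ with $|\ip\xi u|\le N(u)$ for all $u$, and with the following property. Let $z\in\R^m$, and let $T\subset z+2J^2B_2$ be a set of at least $e^{h/2}$ points whose pairwise $N$-distances exceed $\eta$. Then
\[
\E\exp\Big(-\lambda\max_{y\in T}\ip{\xi}{y-z}\Big)\le e^{-8\lambda/J}.
\]
\end{lemma}

\begin{proof}
Put $Q=J^8$ and
\[
\phi(u)=\min_{y\in\R^m}\Big\{N(y)+\frac Q2\|u-y\|_2^2\Big\},\qquad V(u)=\phi(u)+\frac{\|u\|_2^2}{2Q}.
\]
The Moreau envelope $\phi$ is convex, nonnegative and $1$-Lipschitz for $N$, with $\phi(0)=0$. It is differentiable, and $\nabla\phi$ is $Q$-Lipschitz for the Euclidean norm. Let $U$ have density proportional to $e^{-mV}$, and set $\xi=\nabla\phi(U)$. Then $|\ip\xi u|\le N(u)$ for all $u$.

Integration by parts gives $\E\ip{\nabla V(U)}{U}=1$, and convexity gives $\ip{\nabla\phi(u)}{u}\ge\phi(u)$. Hence
\[
\E\phi(U)\le1,\qquad \E\|U\|_2^2\le Q .
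\]
With probability at least $1/2$ we have $\phi(U)\le2$, and then $U\in2B+2J^{-4}B_2$. By Lemma \ref{lem:pisier}, some translate $B'$ of $3B$ therefore satisfies
\begin{equation}\label{eq:mass}
\P(U\in B')\ge\tfrac12e^{-2C_0m/J^4}.
\end{equation}

Now let $T$ be as in the statement. After a translation we may assume $z=0$. Write $M_T(u)=\max_{y\in T}\ip uy$, and for $\theta\ge0$ define
\[
F(\theta)=\log\int_{\R^m}\exp\Big(-m\min_{y\in\theta\conv T}V(u-y)\Big)\,du .
\]
The minimum is jointly convex in $(u,\theta)$, so $F$ is concave by Pr\'ekopa's theorem on marginals of log-concave functions. The inequality $V(u-y)\ge V(u)-\ip{\nabla V(u)}{y}$ gives
\[
F(\theta)-F(0)\le\log\E\exp\big(m\theta M_T(\nabla V(U))\big).
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ bounds the right derivative of $F$ at $0$. By concavity,
\[
F(\theta)-F(0)\le m\theta\,\E M_T(\nabla V(U))\qquad\text{for all }\theta\ge0.
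\]
For $\theta=6/\eta$ the sets $B'+\theta y$, $y\in T$, are disjoint. Integrating over their union gives $e^{F(\theta)-F(0)}\ge|T|\,\P(U\in B')$. With \eqref{eq:mass} we obtain
\[
\E M_T(\nabla V(U))\ge\frac{\eta}{6m}\Big(\frac h2-\log2-\frac{2C_0m}{J^4}\Big)\ge\frac{10}J-\frac1m-\frac{C_0}{J^4}.
\]
The function $M_T$ is $2J^2$-Lipschitz, and $\E\|\nabla V(U)-\xi\|_2=\E\|U\|_2/Q\le J^{-4}$. So $\E M_T(\xi)\ge9/J$ if $J_0$ is large.

Finally, $M_T\circ\nabla\phi$ is $2J^{10}$-Lipschitz. Lemma \ref{lem:standard}(b) with $\kappa=m/J^8$ yields
\[
\log\E e^{-\lambda M_T(\xi)}\le-\frac{9\lambda}J+\frac{2\lambda^2J^{28}}m=-\frac{9\lambda}J+\frac{2\lambda}{J^2}\le-\frac{8\lambda}J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Take $\xi$ from Lemma \ref{lem:xi}, independent of $v,v_1,v_2,\dots$, and put $\Psi(\beta)=\E_\xi\,\beta^{-1}\log\E_ve^{\beta\ip\xi v}$ for $\beta>0$. Then $|\Psi|\le1$, and by independence
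\begin{equation}\label{eq:tensor}
\Psi(t/k)=\E_\xi\,\frac1t\log\E_{Z_k}e^{t\ip{\xi}{Z_k}}\qquad(t>0).
\end{equation}
We claim that if $\P(N(Z_k-z)\le\eta)\le e^{-h}$ for all $z$, then
\begin{equation}\label{eq:incr}
\Psi(J^3m/k)-\Psi(J^{-30}m/k)\ge5/J .
\end{equation}
This proves the theorem. Indeed, if \eqref{eq:incr} held for $k=J^{33r}$ with $r=0,\dots,J-1$, the left sides would telescope to at most $2$, while the right sides sum to $5$.

To prove the claim, write $Z=Z_k$. Let $\cZ$ be the set of values $z$ of $Z$ for which $\P(N(Z-z)\le1/J)\ge e^{-J^2m}$. Cover $B$ by at most $(5J)^m$ sets of $N$-diameter at most $1/J$. Every value outside $\cZ$ lies in one of these sets that has probability less than $e^{-J^2m}$. Hence
\[
\P(Z\notin\cZ)\le(5J)^me^{-J^2m}\le e^{-h/4}.
\]
Put $M(\xi)=\max_{z\in\cZ}\ip\xi z$. For each fixed $\xi$, the event $\ip\xi Z\ge M(\xi)-1/J$ has probability at least $e^{-J^2m}$. So \eqref{eq:tensor} with $t=J^3m$ gives
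\begin{equation}\label{eq:high}
\Psi(J^3m/k)\ge\E M(\xi)-2/J .
\end{equation}

Next use Lemma \ref{lem:pisier} to partition $\cZ$ into at most $e^{C_0m/J^2}\le e^{h/4}$ clusters of Euclidean diameter at most $2J^2$. Call a cluster \emph{heavy} if $Z$ lies in it with probability at least $e^{-h/2}$. The probability that $Z$ lies in no heavy cluster is at most $2e^{-h/4}$.

In a heavy cluster, take a maximal subset $T$ with pairwise $N$-distances exceeding $\eta$. The balls of radius $\eta$ around its points cover the cluster, and each has probability at most $e^{-h}$. Thus $|T|\ge e^{h/2}$. Since $T\subset\cZ$, Lemma \ref{lem:xi} shows that every $z$ in a heavy cluster satisfies
\[
\E_\xi e^{\lambda(\ip\xi z-M(\xi))}\le e^{-8\lambda/J}.
\]
For any other value $z$ this expectation is at most $e^{2\lambda}$. As $h/4\ge30J^{29}\lambda$, we get
\[
\E_\xi\E_Ze^{\lambda(\ip\xi Z-M(\xi))}\le e^{-8\lambda/J}+2e^{2\lambda-h/4}\le2e^{-8\lambda/J}.
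\]
By \eqref{eq:tensor} with $t=\lambda$ and Jensen's inequality,
\[
\Psi(J^{-30}m/k)\le\E M(\xi)-\frac8J+\frac{\log2}\lambda\le\E M(\xi)-\frac7J .
\]
Together with \eqref{eq:high}, this is \eqref{eq:incr}.
\end{proof}

\subsection{Combinatorial ingredients}\label{sec:comb}

We turn to the construction. Keep $\eps,p,A,\tau_0$ as in \eqref{eq:A}, and put
\[
L=\lceil\log_2(2s)\rceil,\qquad \tau_j=2^j\tau_0,\qquad \omega_j=\frac{2^{-j}+1/L}{\sqrt{\tau_j}}\qquad(0\le j\le L).
\]
The weights satisfy
\begin{equation}\label{eq:weights}
\sum_{j=0}^L\omega_j\sqrt{\tau_j}\le4,\qquad \omega_j^{-2}\le\min\{4^j,L^2\}\,\tau_j .
\end{equation}
Give each $i\in[n]$ an independent uniform label in $[s]\times\{0,1\}^{\tau_L}$, independently of the signs. The \emph{level $j$ bucket} of $i$ consists of the first component of its label and the first $\tau_j$ bits. These buckets define partitions $\cP_0,\dots,\cP_L$, each refining the one before. We regard $H_j=H_{\cP_j}$ as a map into $\R^{s2^{\tau_j}}$, with a zero coordinate for each empty bucket, and set
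\[
Hz=(\omega_0H_0z,\dots,\omega_LH_Lz).
\]
All levels use the same signs.

\begin{prop}\label{prop:isolate}
Fix $S\subset[n]$ with $|S|=s$. There is a refinement $\cP_S$ of $\cP_0$, determined by $S$ and the labels, such that the following holds with probability at least $1-2e^{-p}$. The partition $\cP_S$ separates $S$, and
\[
\|H_{\cP_S}z\|\le\Gamma\|Hz\|_2\quad\text{for all }z\in\R^n,\qquad\text{where }\ \Gamma^2=C\Big(\frac{s+p}\eps+L^2p\Big).
\]
\end{prop}

\begin{proof}
For $i\in S$, let $j(i)$ be the least level at which the cell of $i$ contains no smaller element of $S$. Given the labels of the smaller elements, $i$ shares its level $j$ cell with one of them with probability at most $2^{-\tau_j}$. Since $\tau_L\ge40(s+p)$, all the $j(i)$ exist except with probability $s2^{-\tau_L}\le e^{-p}$.

Let $I$ be the set of $i\in S$ for which $j(i)$ exists and is positive. For $i\in I$ let $E_i$ be the cell of $\cP_{j(i)}$ containing $i$. These cells are distinct. Starting from $\cP_0$, split off the cells $E_i$ one at a time, in order of increasing $j(i)$, and call the result $\cP_S$. If all $j(i)$ exist, then $\cP_S$ separates $S$.

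Because the partitions are nested, $E_i$ lies within a single current cell when its turn comes. Splitting it off moves the amount $(H_{j(i)}z)_{E_i}$ from one coordinate of the hashed vector to a new coordinate. By \eqref{eq:norm} and the Cauchy--Schwarz inequality,
\[
\|H_{\cP_S}z\|\le\sqrt s\,\|H_0z\|_2+2\sum_{i\in I}|(H_{j(i)}z)_{E_i}|
\le\Big(s\omega_0^{-2}+4\sum_{i\in I}\omega_{j(i)}^{-2}\Big)^{1/2}\|Hz\|_2 .
\]
Here $s\omega_0^{-2}\le s\tau_0\le40(s+p)/\eps$.

To bound the sum, put $\zeta_i=\omega_{j(i)}^{-2}/(4L^2)$ for $i\in I$ and $\zeta_i=0$ otherwise. For $j\ge1$, the event $j(i)=j$ has conditional probability at most $2^{-\tau_{j-1}}=2^{-\tau_j/2}$. On that event, \eqref{eq:weights} gives both $\zeta_i\le\tau_j/4$ and $\zeta_i\le\tau_j^3/L^2$. Since $2^t-1\le t2^t$ for $t\ge0$,
\[
\E\big[2^{\zeta_i}\mid\text{labels of the smaller elements of }S\big]\le1+\frac1{L^2}\sum_{j\ge1}\tau_j^32^{-\tau_j/4}\le1+\frac C{L^2}.
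\]
Thus $\E2^{\sum_i\zeta_i}\le e^{Cs/L^2}$. By Markov's inequality, $\sum_{i\in I}\omega_{j(i)}^{-2}\le C(s+L^2p)$ with probability at least $1-e^{-p}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper}}\label{sec:proofs}

\subsection{The lower bound}

We first recall the two known obstructions. Let $n$ be the power of two in $(s/2,s]$, and let $X$ consist of $e_1,\dots,e_n$ and the rows $w_j$ of an $n\times n$ Hadamard matrix $W$. Given a $D$-embedding in dimension $m$, choose functionals $f_j$ of norm one with $f_j(\Phi w_j)\ge n/D$. The matrix $R=(f_j(\Phi e_i))_{j,i}$ has rank at most $m$ and entries in $[-1,1]$, so its nuclear norm is at most $n\sqrt m$. Since $W$ has operator norm $\sqrt n$, we get $n^2/D\le\sum_{i,j}R_{ji}W_{ji}\le n\sqrt{mn}$. Therefore
\begin{equation}\label{eq:had}
m_\pm(s,K,D)\ge s/(2D^2).
\end{equation}
Next let $n=\lfloor\sqrt K\rfloor$, and let $X$ consist of all $e_i$ and all $e_i-e_j$ with $i<j$. The columns of a $D$-embedding lie in the unit ball and are $2/D$-separated, so $n\le(1+D)^m$. Therefore
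\begin{equation}\label{eq:vol}
m_\pm(s,K,D)\ge c\log K/\log(1+D).
\end{equation}

It remains to prove that $m_\pm\ge c\log s\log K/(D\log\log s)$. This follows from \eqref{eq:vol} if $D>\log s$, or if $s$ is below any fixed constant. It follows from \eqref{eq:had} if $D\le\log s$ and $\log K\le\sqrt s$. So assume that $s$ is large, $D\le\log s$ and $\log K>\sqrt s$. Put
\[
J=\Big\lfloor\frac{\log s}{34\log\log s}\Big\rfloor,\qquad \eta=\frac1{4D},\qquad n=\lfloor K^{1/4}\rfloor,\qquad m=\Big\lfloor\frac{\eta J\log n}{480}\Big\rfloor .
\]
For large $s$ we have
\[
J\ge J_0,\qquad \eta\ge J^{-2},\qquad m\ge J^{31},\qquad J^{33J}\le s/2,\qquad \max\{s,m,1/\eta\}\le\log^2K.
\]
We will find a set with no $D$-embedding in dimension $m$, and hence none in a smaller dimension. Since $m\ge cJ\log K/D$, this suffices.

For each $k\le s/2$, draw $n^2$ independent copies of
\begin{equation}\label{eq:test}
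x=e_{i_1}+\dots+e_{i_k}-e_{i_{k+1}}-\dots-e_{i_{2k}},
\end{equation}
where the indices are independent and uniform in $[n]$. Let $X$ consist of $e_1,\dots,e_n$ and those copies whose $2k$ indices are distinct. Then $X$ is a set of at most $sn^2+n\le K$ vectors in $\{0,\pm1\}^n$, all $s$-sparse.

Let $\mathcal M$ be the set of $m\times n$ matrices whose entries are multiples of $\eta/m$ in $[-1,1]$. For $\Phi'\in\mathcal M$, let $N'$ be the norm whose unit ball is the symmetric convex hull of the columns of $\Phi'$ and the standard basis of $\R^m$. Apply Theorem \ref{thm:ball} to $N'$ and a uniformly random column of $\Phi'$. It gives $k\le s/2$ and a ball of radius $\eta$ that contains $Z_k$ with probability at least $n^{-1/4}$. For this $k$, the vector $\Phi'x/k$ with $x$ as in \eqref{eq:test} is a difference of two independent copies of $Z_k$. Hence
\begin{equation}\label{eq:small}
N'(\Phi'x)\le2\eta k
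\end{equation}
with probability at least $n^{-1/2}$. A repeated index has probability at most $s^2/n\le n^{-1/2}/2$. So the probability that none of the $n^2$ copies has distinct indices and satisfies \eqref{eq:small} is at most $\exp(-n^{3/2}/2)$. On the other hand,
\[
\log|\mathcal M|\le mn\log(1+2m/\eta)\le n\log^3K<n^{3/2}/2 .
\]
We can therefore fix $X$ so that, for every $\Phi'\in\mathcal M$, some $x\in X$ with $\|x\|_1=2k$ satisfies \eqref{eq:small}.

Suppose $(\Phi,N)$ is a $D$-embedding of this $X$ in dimension $m$. By Auerbach's lemma we may choose coordinates in which $\|u\|_\infty\le N(u)\le\|u\|_1$. Since $N(\Phi e_i)\le1$, rounding the entries of $\Phi$ toward zero gives $\Phi'\in\mathcal M$ with $N(\Phi e_i-\Phi'e_i)\le\eta$ for all $i$. In particular $N\le(1+\eta)N'$. For the vector $x\in X$ associated with $\Phi'$,
\[
N(\Phi x)\le(1+\eta)N'(\Phi'x)+\eta\|x\|_1\le3\eta\|x\|_1<\|x\|_1/D .
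\]
As $\|x\|_1=\|x\|$, this contradicts \eqref{eq:embed}. Theorem \ref{thm:lower} is proved. \qed

\subsection{The upper bound}

Take $\eps=c(D-1)/D$ and $p=C\log K$, with $c$ small and $C$ large. Let $H$ be as in subsection \ref{sec:comb}, let $G$ be an independent standard Gaussian matrix with $m$ rows, and put $\Phi=GH$.

We may assume that $\|x\|=1$ for all $x\in X$. Let $T$ be the symmetric convex hull of $X\cup\{e_1,\dots,e_n\}$. Let $N$ be the norm on the range of $\Phi$ with unit ball $\Phi(T)$, extended to a norm on $\R^m$. Then $N(\Phi x)\le1$ on $X$. For the lower estimate it is enough to show that
\begin{equation}\label{eq:goal}
\ker\Phi\cap(x-D^{-1}T)=\emptyset\qquad\text{for all }x\in X.
\end{equation}

For $x\in X$, let $\cP_x$ be the partition that Proposition \ref{prop:isolate} assigns to the first block of $x$. Apply Lemma \ref{lem:hash} to every $y\in X$ with every $\cP_j$ and every $\cP_x$. This involves at most $CK^2$ events, so with probability at least $1-1/(2K)$ we have
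\begin{equation}\label{eq:good}
\|H_jy\|\le2,\qquad\|H_{\cP_x}y\|\le1+C\eps,\qquad\|H_{\cP_x}x\|\ge1-C\eps,\qquad\|H_{\cP_x}z\|\le\Gamma\|Hz\|_2
\end{equation}
for all $x,y\in X$, all $j$ and all $z\in\R^n$. Fix such labels and signs. The first two inequalities also hold for $y=e_i$, and hence for all $y\in T$.

Fix $x\in X$. Every $z\in x-D^{-1}T$ satisfies $\|H_{\cP_x}z\|\ge1-1/D-2C\eps\ge(D-1)/(2D)$, and so
\[
\|Hz\|_2\ge r:=\frac{D-1}{2D\Gamma}.
\]
We now bound the Gaussian width $w$ of $\Sigma=\{Hz/\|Hz\|_2:z\in x-D^{-1}T\}$.

Split a standard Gaussian vector in the target space of $H$ as $g=g'+g''$, where $g'$ is obtained by clipping the coordinates of level $j$ to $[-2\sqrt{\tau_j},2\sqrt{\tau_j}]$. A standard normal variable $\gamma$ satisfies $\E(|\gamma|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence
\[
\E\|g''\|_2^2\le\sum_js2^{\tau_j}e^{-2\tau_j}\le s .
\]
By \eqref{eq:norm} and \eqref{eq:good}, each $H_jy$ with $y\in X$ is the sum of a vector of $\ell_1$ norm at most $2$ and a vector of $\ell_2$ norm at most $2/\sqrt s$. For $y=e_i$ the second summand is not needed. The coordinates of $g'$ are independent, symmetric and $1$-subgaussian. The usual bound for a maximum of $2K$ subgaussian variables, together with $\tau_j\ge p/s$ and \eqref{eq:weights}, gives
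\[
\E\max_{y\in T}\ip{g'}{Hy}\le\sum_j\omega_j\Big(4\sqrt{\tau_j}+2\sqrt{2\log(2K)/s}\Big)\le C .
\]
Let $z_0$ minimize $\|Hz\|_2$ over $x-D^{-1}T$. For any $z$ in this set we have $z-z_0\in2D^{-1}T$, so
\[
\frac{\ip g{Hz}}{\|Hz\|_2}\le\|g''\|_2+\frac{|\ip{g'}{Hz_0}|}{\|Hz_0\|_2}+\frac2{Dr}\max_{y\in T}\ip{g'}{Hy}.
\]
Taking the maximum over $z$ and then expectations gives $w\le\sqrt s+1+C\Gamma/(D-1)$. Thus
\[
w^2+p\le C\Big(\frac D{D-1}\Big)^3(s+p)+\frac{CL^2p}{(D-1)^2}.
\]
By Lemma \ref{lem:standard}(c) and the assumption on $m$, the kernel of $G$ misses $\Sigma$ with probability at least $1-e^{-p}$. A union bound over $x\in X$ gives \eqref{eq:goal}, with total failure probability at most $1/K$. Theorem \ref{thm:upper} is proved. \qed

\section{Discussion}

The hard set in Theorem \ref{thm:lower} consists of sparse sign vectors. For such sets and fixed $D>1$, the theorem cannot be improved by more than a factor of order $\log\log s$. To see this we use a separate sketch for each scale, in the spirit of \cite{KOR}, and combine the sketches by a maximum.

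\begin{prop}\label{prop:sign}
For $s\ge1$, $K\ge2$ and $0<\eps\le1$,
\[
m_\pm(s,K,1+\eps)\le C\big(\eps^{-1}s+\eps^{-2}\log(2s)\log K\big).
\]
\end{prop}

\begin{proof}
Put $\delta=\eps/4$. For each power of two $r<2s$, take $\lceil4\log K/(\delta r)\rceil$ independent uniform assignments of $[n]$ to $\lceil8r/\delta\rceil$ buckets. Let $\Phi x$ list the vectors of bucket sums of $x$ for all these assignments, and let $N$ be the largest of their $\ell_1$ norms. The dimension is as claimed, and $N(\Phi x)\le\|x\|_1$ for all $x$.

Let $x$ be a sign vector with $k$ nonzero entries, where $r/2<k\le r$, and consider one assignment at scale $r$. Insert the nonzero entries in turn. Each lands in an occupied bucket with conditional probability at most $\delta/8$. By Lemma \ref{lem:standard}(a), fewer than $\delta k$ do so, except with probability $(e/8)^{\delta k}\le e^{-\delta r/2}$. In that case the bucket sums have $\ell_1$ norm at least $(1-2\delta)k\ge k/(1+\eps)$. All assignments at scale $r$ fail with probability at most $K^{-2}$, and a union bound over $X$ finishes the proof.
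\end{proof}

For general vectors our results leave a gap. At fixed distortion and for large $K$, the factor in front of $\log K$ lies between $\log s/\log\log s$ and $\log^2s$, and we do not determine its order. The maximum in Proposition \ref{prop:sign} works because a sign vector has all its mass at one scale. A vector such as $(1,\frac12,\dots,\frac1s)$ spreads its mass over $\log s$ scales, and in the proof of Theorem \ref{thm:upper} the widths of the levels then add before being squared. By Proposition \ref{prop:sign}, a lower bound of order $\log^2s\log K$ would have to use vectors other than $s$-sparse sign vectors. We also make no claim that the norm in Theorem \ref{thm:upper} can be evaluated faster than by solving the linear program that defines it.

\section{Appendix}

\subsection{Small entries in the block norm}

Small entries affect the block norm essentially through their Euclidean length alone.

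\begin{lemma}\label{lem:flat}
If $u$ and $b$ have disjoint supports and $\|b\|_\infty\le\theta$, then
\[
\big|\,\|u+b\|^2-\|u\|^2-s\|b\|_2^2\,\big|\le2s\theta\|u\|+s^2\theta^2 .
\]
\end{lemma}

\begin{proof}
Append zeros so that all blocks have exactly $s$ entries. By Lagrange's identity,
\[
\Delta(y):=s\|y\|_2^2-\|y\|^2=\sum_\ell\sum_{\{i,i'\}\subset S_\ell}(|y_i|-|y_{i'}|)^2 .
\]
We must bound $|\Delta(u+b)-\Delta(u)|$. Call an entry large if its magnitude exceeds $\theta$, and small otherwise. The vectors $u$ and $u+b$ have the same large entries, so pairs of large entries contribute equally to the two sums.

For either vector, the ranges of the small magnitudes within the blocks have total length at most $\theta$. So pairs of small entries contribute between $0$ and $s^2\theta^2$.

Mixed pairs occur in at most one block. A large entry of magnitude $a$ in that block belongs to the same number of mixed pairs for both vectors, and this number is at most $s$. Each such pair contributes a value in $[a^2-2a\theta,a^2]$. These magnitudes $a$ sum to at most $\|u\|$, so the contributions of mixed pairs differ by at most $2s\theta\|u\|$.
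\end{proof}

\subsection{Proof of Lemma \ref{lem:hash}}

As in the analysis of Euclidean hashing in \cite{DKS}, we first control the mass in the buckets and then use the signs. Relabel so that $|y_1|\ge|y_2|\ge\cdots$ and $S_1=[s]$. Put
\[
R=sA^4,\qquad \beta=\frac1{sA^2}.
\]
We use $A\ge1/\eps$ and $s+p\le\eps sA$ throughout. Since $\|y\|=1$, we have $|y_i|\le1/s$ for $i\ge s$, $|y_i|\le\beta$ for $i>R$, and $\sum_{i>s}y_i^2\le1/s$.

\medskip\noindent\emph{The buckets.}
Insert the indices in increasing order. Declare a bucket \emph{closed} as soon as it contains an index $i\le R$, or the sum of $y_i^2$ over its indices reaches $\beta^2$. At most $R+1/(s\beta^2)=2sA^4$ buckets are ever closed. Call an index \emph{late} if it lands in a bucket that is already closed. Given the past, this has probability at most $q=2A^42^{-20A}$.

By Lemma \ref{lem:standard}(a), at most $\eps s$ of the indices $i\le R$ are late, except with probability
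\[
\Big(\frac{eRq}{\eps s}\Big)^{\eps s}\le\big(2eA^92^{-20A}\big)^{\eps s}\le e^{-A\eps s}\le e^{-p}.
\]
Let $W$ be the sum of $y_i^2$ over the late indices $i>R$. Since $e^t-1\le2t$ on $[0,1]$, successive conditioning gives $\E e^{W/\beta^2}\le\exp(2qsA^4)\le e^s$. So, except with probability $e^{-p}$, we have $W\le\beta^2(s+p)$, and hence
\begin{equation}\label{eq:W}
(s+p)W\le\eps^2 .
\end{equation}
Fix buckets with these two properties, and fix $\cP$. Only the signs remain random. Write $y=u+b+d+d'$, where the four terms are the restrictions of $y$ to the following sets:
\begin{itemize}
\item for $u$, all indices $i\le s$ and the indices in $(s,R]$ that are not late;
\item for $b$, the indices $i>R$ that are not late;
\item for $d$, the late indices in $(s,R]$;
\item for $d'$, the late indices $i>R$.
\end{itemize}

\noindent\emph{The late terms.}
We have $\|d\|_1\le\eps$, so $\|d\|\le\eps$ and $\|H_\cP d\|\le\eps$. By \eqref{eq:norm} and \eqref{eq:W}, both $\|d'\|$ and $\E\|H_\cP d'\|$ are at most $\sqrt{sW}\le\eps$. Changing $\sigma_i$ changes $\|H_\cP d'\|$ by at most $2|d'_i|$. The bounded differences inequality therefore gives $\|H_\cP d'\|\le\eps+\sqrt{2pW}\le3\eps$, except with probability $e^{-p}$.

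\medskip\noindent\emph{The term $u$.}
An index in $(s,R]$ that is not late is the first in its bucket, and all later arrivals there are late. So it shares its cell with no other index of $u$ or $b$. The indices of $b$ lie in buckets containing no index $i\le R$. Hence $H_\cP u$ and $H_\cP b$ have disjoint supports, and $\|H_\cP u\|=\|u\|$ if $\cP$ separates $[s]$.

In general the indices in $[s]$ occupy at least $s-\eps s$ cells. List the sums of $|y_i|$, $i\le s$, over these cells, pad the list to length $s$ with copies of $|y_s|$, and append the magnitudes of the other entries of $u$. Up to rearrangement, the resulting vector dominates $H_\cP u$ entrywise in magnitude. Its first block has $\ell_1$ norm at most $\|y_{S_1}\|_1+\eps$, and its other blocks are those of $u$. Thus $\|H_\cP u\|\le\|u\|+\eps$.

\medskip\noindent\emph{The term $b$.}
The coordinates $Y_E=(H_\cP b)_E$ are independent Rademacher sums. By the rule for closing buckets, their variances satisfy $\nu_E\le2\beta^2$, and $\sum_E\nu_E=\|b\|_2^2\le1/s$. Split $H_\cP b=b'+b''$, where $b''$ keeps the coordinates of magnitude greater than $\eps/s$. Then
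\[
\E\|b''\|_2^2\le\frac{s^2}{\eps^2}\sum_E\E Y_E^4\le\frac{3s^2}{\eps^2}\sum_E\nu_E^2\le\frac{6s\beta^2}{\eps^2}\le\frac{6\eps^2}s .
\]
Both $Y_E^2$ and $(b''_E)^2$ have subexponential norm at most $C\nu_E$. By Bernstein's inequality \cite[Theorem 2.8.1]{Ver}, except with probability $4e^{-p}$, each of $\|H_\cP b\|_2^2$ and $\|b''\|_2^2$ differs from its mean by at most
\[
C\big(\beta\sqrt{p/s}+p\beta^2\big)\le C\eps^2/s .
\]
Then $\|b''\|\le\sqrt s\,\|b''\|_2\le C\eps$ and $s\|b'\|_2^2=s\|b\|_2^2+\mathcal O(\eps^2)$.

\medskip\noindent\emph{Conclusion.}
We have shown that $\|u+b\|=1+\mathcal O(\eps)$ and $\|H_\cP y\|=\|H_\cP u+b'\|+\mathcal O(\eps)$. The entries of $b$ and $b'$ have magnitude at most $\eps/s$. Applying Lemma \ref{lem:flat} to $H_\cP u+b'$ and to $u+b$ gives
\[
\|H_\cP y\|^2=\|H_\cP u\|^2+s\|b\|_2^2+\mathcal O(\eps)=1+\|H_\cP u\|^2-\|u\|^2+\mathcal O(\eps).
\]
The difference $\|H_\cP u\|^2-\|u\|^2$ is at most $3\eps$, and it vanishes if $\cP$ separates $S_1$. This proves Lemma \ref{lem:hash}. \qed

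\end{document}
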